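# Construction of Conjugate Models on Infinite Rankings from Exponential Families Closed under Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbanz (2009) proposed to obtain conjugate nonparametric Bayesian models as projective limits of exponential families, and illustrated the method on rankings. The marginals of that example are not projective under deletion of items. We construct marginals that are. Given fixed sites for the items on a circle, the rankings of any $n\ge3$ items follow an $n$-dimensional exponential family. It gives positive probability to all $n!$ rankings, has $n$ pairwise comparisons as its sufficient statistic, and has an elementary normalizing constant. The limit is a model on the linear orders of $\mathbb N$, parameterized by a function. Under any prior, its posterior depends on the data only through the sample size and two counts per item.

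Two bounds limit further improvement. (i) A full exponential family with full support and pairwise statistics, which remains pairwise after deletion of any one item, has dimension at most $n$. (ii) If items differ only through freely chosen parameters, every projective model with full support that is not identically uniform needs exponentially many linear statistics to express the log-likelihoods of all subsets. We do not claim that our model concentrates on bijections, and its posteriors are not in general projective.

## 1 Introduction

The construction of Orbanz [11] starts from an exponential family for each finite set of coordinates. If the families and their sufficient statistics are compatible under projection, they define an infinite-dimensional model, in which a Bayesian update should amount to adding up sufficient statistics. Gaussian and Dirichlet processes are the guiding cases. The new model offered in [11] concerns rankings. Its marginals are the generalized Mallows distributions of Fligner and Verducci [4], as used by Meilă and Bao [10], and projection is deletion of items.

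Deletion is a demanding operation. The probability of a ranking of $n-1$ items is a sum over $n$ positions of the missing item, and such a sum rarely has exponential family form. For the Fligner–Verducci model, projectivity fails already with three items (Sec. 2). Random utility models, such as those of Plackett–Luce and Thurstone [9], are projective by construction, but we will see that their sufficient statistics are exponentially large. Is there a ranking model with full support that has both projectivity and small sufficient statistics?

Earlier constructions meet parts of this requirement. Mallows distributions are consistent under restriction to intervals of items [6]. Orbanz's later paper [12] uses a different projective limit of the symmetric groups, based on cycles. Gnedin and Olshanski [5] classify the infinite rankings whose marginal probabilities depend only on the descent set, without requiring that dependence to be log-linear. Closest to our work are the recursive separable permutations of Féray and Rivera-Lopez [3]. Their probabilities are log-linear in the number of descents, but vanish on every ranking that contains the pattern 2413 or 3142. The general projectivity criterion of Shalizi and Rinaldo [14] concerns families whose natural parameter is unchanged by projection. Ours changes nonlinearly.

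Our main result (Theorem 1) answers the question positively, with one parameter per item and closure under deletion of arbitrary items. We know of no earlier nontrivial example with full support and polynomial dimension. The construction rests on a convolution semigroup of non-integrable kernels, due to Feller [2]. The limit model is conjugate in the sense of [11] (Theorem 2). Its dimension is exactly the largest possible for full families with full support and pairwise statistics (Theorem 3).

The model needs a fixed arrangement of the items, much as the example in [11] needs a fixed central ranking. Theorem 4 shows that some such asymmetry is necessary: for nontrivial symmetric models with full support, projective sufficient statistics have exponential dimension.

## 2 Formal Setup and Notation

The set of items is $E=\mathbb N$, and $I,J$ denote finite subsets. A *ranking* of $I$ is a linear order $\tau$ on $I$, and $\mathbb S^I$ is the set of rankings. We write $i\prec j$ if $i$ is ranked before $j$, and $C_{ij}(\tau):=\mathbb I\{i\prec j\}$. Deleting the items outside $I$ gives the restriction $\tau|_I$.

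A family of models $P^I(\cdot|\theta)$ is *projective* if
$$
P^I(\rho|\theta)=\sum_{\tau\in\mathbb S^J:\ \tau|_I=\rho}P^J(\tau|\theta)\qquad\text{for all } I\subset J,\ \rho\in\mathbb S^I\text{ and }\theta. \tag{1}
$$
This is conditional projectivity [11, Def. 1] without exceptional parameter values.

The comparisons $C_{ij}$ identify the set $\mathbb S^E$ of all linear orders of $E$ with a closed subset of a countable product of two-point spaces. By Kolmogorov's theorem, a projective family has a unique limit $P^E(\cdot|\theta)$ on $\mathbb S^E$. The limit is measurable in $\theta$ if the marginals are [11, Thm. 2]. An order corresponds to a bijection of $\mathbb N$ when each item has finitely many predecessors.

For an antisymmetric matrix $\eta$ indexed by $I$, put $h_\eta:=\sum_{i<j}\eta_{ij}C_{ij}$. Moving an item $z$ from directly before $i$ to directly after $i$ increases $h_\eta$ by $\eta_{iz}$, regardless of the other items. In particular, $h_\eta$ is constant only for $\eta=0$.

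**Definition 1 (Pairwise Families).** Let $Q$ be a strictly positive function on $\mathbb S^I$, and $L$ a linear space of antisymmetric matrices. The distributions $P_\eta\propto Q\exp(h_\eta)$, for $\eta\in L$, form a *pairwise family*, with *carrier* $Q$ and *dimension* $\dim L$.

A pairwise family is thus a full exponential family with full support. The Babington Smith model, and the Kendall-distance Mallows model with fixed center, are examples with constant carrier [9].

**Example: Fligner–Verducci marginals.** With the identity as center, the model in [11, Sec. 5] gives $\tau$ a weight $\prod_j\omega_j^{s_j(\tau)}$, where $s_j$ counts the items $l>j$ ranked before $j$. On $\{1,2\}$, the odds of $2\prec1$ are $\omega_1$. On $\{1,2,3\}$, they are
$$
\omega_1\,\frac{1+\omega_1+\omega_1\omega_2}{1+\omega_2+\omega_1\omega_2}.
$$
Hence (1) fails whenever $\omega_1\ne\omega_2$. By Theorem 3(i) below, no reparameterization or change of positive carrier repairs this family on four or more items.

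## 3 An Exponential Family Closed under Deletion

Fix distinct *sites* $t_i\in[0,1)$, for $i\in E$, and regard $[0,1)$ as a circle. For a set $I$ of $n\ge2$ items, list its elements $i_1,\dots,i_n$ by increasing site, with $i_{n+1}:=i_1$. Let $A_k$ be the arc from $t_{i_k}$ to $t_{i_{k+1}}$, and $a_k$ its length. Then $0<a_k<1$ and $\sum_ka_k=1$. The sufficient statistic compares neighbors on the circle:
$$
S_k(\tau):=\mathbb I\{i_k\prec i_{k+1}\},\qquad k=1,\dots,n.
$$

The parameter is a measurable function $\theta:[0,1)\to(0,1)$, regarded as an element of $L^1$. Set
$$
u_k:=\int_{A_k}\theta,\qquad v_k:=a_k-u_k,\qquad U:=\int_0^1\theta .
$$

The carrier does not depend on $\theta$. Let $D(\tau)$ be the set of $x\in\mathbb R^I$ whose entries increase along $\tau$, with the first-ranked entry equal to 0 and the last equal to 1. Define
$$
Q^I(\tau):=\pi^{1-n}\prod_{k=1}^n\Gamma(1-a_k)\int_{D(\tau)}\prod_{k=1}^n|x_{i_{k+1}}-x_{i_k}|^{a_k-1}\,dx. \tag{2}
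$$
The integral is over the $n-2$ free entries, and equals 1 for $n=2$. Sets with fewer than two items carry the trivial distribution.

**Theorem 1 (Projective Pairwise Families).** *For any distinct sites, the numbers $Q^I(\tau)$ are finite and positive. Define*
$$
P^I(\tau|\theta):=\frac{Q^I(\tau)}{\sin\pi U}\prod_{k=1}^n(\sin\pi u_k)^{S_k(\tau)}(\sin\pi v_k)^{1-S_k(\tau)}. \tag{3}
$$

*(i) Each $P^I(\cdot|\theta)$ is a probability distribution with full support.*

*(ii) The family is projective under deletion of arbitrary items.*

*(iii) For $n\ge3$, the distributions (3) form a pairwise family of dimension $n$ as $\theta$ varies.*

*Proof Sketch.* Complete proofs of Theorems 1, 3 and 4 are in the appendices. Assign a real score to each item, and weight the difference between neighboring scores by the kernel
$$
K_{u,v}(y):=\frac{\Gamma(1-u-v)}{\pi}\,|y|^{u+v-1}\big(\mathbb I\{y>0\}\sin\pi u+\mathbb I\{y<0\}\sin\pi v\big). \tag{4}
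$$
Integrating out a score convolves two kernels, and convolution adds their parameters. Deleting an item therefore merges two arcs. The joint weight of the scores has infinite mass. Because the arcs have total length one, however, it defines a scale-invariant measure on score differences. A ranking ignores location and scale, and the mass left after removing both is finite. By projectivity, it can be computed from two items. □

The integrals in (2) are of Koba–Nielsen type [8]. Trigonometric relations among such integrals are classical in string theory [13].

The distribution $P^I$ depends on $\theta$ only through the coordinates $\Theta_i:=(\int_0^{t_i}\theta,\ U)$ with $i\in I$. The parameters are therefore linked by coordinate projection, as in [11, Thm. 2]. For $n\ge3$, the marginal determines every $u_k$. If the sites are dense, the limit $P^E(\cdot|\theta)$ thus determines $\theta$ almost everywhere.

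**Example: Two items.** Here
$$
P(i_1\prec i_2|\theta)=\frac{\sin\pi u_1\,\sin\pi v_2}{\sin\pi a_1\,\sin\pi U}. \tag{5}
$$
As $A_1$ shrinks to a continuity point $t$ of $\theta$, this tends to $\theta(t)$. The parameter is thus the local probability that the ranking follows the direction of the circle.

**Example: Three and four items.** For $n=3$, the carrier is $1/(\sin\pi a\,\sin\pi a')$, where $a,a'$ are the lengths of the arcs adjacent to the middle-ranked item.

For four equally spaced sites, the symmetries of the square split the rankings into three classes of eight, represented by 1234, 1243 and 1324. Their carriers are $2\sqrt2$, $2$ and $1$. The first two values are beta integrals, and the third follows from normalization.

**Sampling.** Put $x_1=0$, and choose $x_2=\pm1$ according to (5). Then add the other items one at a time. If the new item has circle neighbors $l$ and $r$ among those already present, draw its score $x$ from the density
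$$
\frac{K_{u,v}(x-x_l)\,K_{u',v'}(x_r-x)}{K_{u+u',v+v'}(x_r-x_l)}, \tag{6}
$$
where $(u,v)$ and $(u',v')$ belong to the two new arcs. Ordering the scores gives an exact draw from $P^E(\cdot|\theta)$. Neither sampling nor inference on $\theta$ requires evaluating (2).

## 4 Conjugacy

In [11, Def. 2], a model is conjugate with *posterior index* $T$ if its posterior has the form $k(\cdot,T(\text{data}))$ for a probability kernel $k$. The notion is useful when $T$ is simple and its dimension does not grow with the sample size.

Let $\tau_1,\dots,\tau_N$ be conditionally independent draws from $P^E(\cdot|\theta)$. Put
$$
N_{ij}:=\sum_{s=1}^NC_{ij}(\tau_s),\qquad T^I:=\big(N,(N_{ij})_{i,j\in I}\big),
$$
and define $T^E$ likewise. Restricting the data to $I$ corresponds to discarding coordinates of $T^E$. The indices thus satisfy the projection condition [11, Eq. (4)], with coordinates labeled by pairs of items.

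**Theorem 2 (Conjugacy of the Limit Model).** *Let $\Pi$ be any prior on $\theta$ in the model (3).*

*(i) Given the restrictions of the data to $I$, the posterior is*
$$
k^I(d\theta,T^I)\ \propto\ (\sin\pi U)^{-N}\prod_{k=1}^n(\sin\pi u_k)^{N_{i_ki_{k+1}}}(\sin\pi v_k)^{N-N_{i_ki_{k+1}}}\ \Pi(d\theta). \tag{7}
$$

*(ii) The limit model is conjugate with posterior index $T^E$. It suffices to retain $N$ and, for each item $j\ge2$, the counts comparing $j$ with its at most two circle neighbors among $1,\dots,j-1$.*

*Proof.* Part (i) is Bayes' formula, in which the carrier cancels.

For (ii), let $T$ consist of the retained counts, and let $I_m=\{1,\dots,m\}$. Two items that are neighbors in $I_m$ were neighbors when the later of them was added. Hence (7), for $I=I_m$, is a function of $T$. For every Borel set $A$, martingale convergence gives
$$
\mathbb P(\theta\in A\,|\,\tau_1,\dots,\tau_N)=\lim_{m\to\infty}k^{I_m}(A,T^{I_m})\quad\text{a.s.}
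$$
The left side therefore has a $\sigma(T)$-measurable version, and equals $\mathbb P(\theta\in A|T)$. A regular version of the latter is the required kernel. □

Equation (7) is the natural conjugate family of (3) relative to the measure $\Pi$. Its update has the additive form $(\alpha,y)\mapsto(\alpha+1,y+S(\tau))$ sought in [11].

We proved conjugacy directly because [11, Thm. 3] also assumes that the *posteriors* are projective, and ours need not be. For instance, take three equally spaced sites and a nondegenerate prior on constant functions $\theta$. The rankings 123 and 132 agree on $\{1,2\}$, but give different posteriors for $\Theta_1$.

**Example: A model on bijections.** If full support is given up, an inhomogeneous version of the construction in [3, Sec. 3.2] gives a model on bijections. For $l\in\mathbb N$, take standard exponential variables $c_l$ and Bernoulli$(p_l)$ variables $\epsilon_l$, all independent. For $i<j$, set $C_{ij}:=\epsilon_l$, where $l$ minimizes $c_l$ over $i\le l<j$. If $i<j<j'$, then $C_{ij'}$ equals $C_{ij}$ or $C_{jj'}$. This excludes cycles of length three, so the result is a linear order.

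For items $i_1<\dots<i_n$, consider the blocks $i_k\le l<i_{k+1}$. In each block, the position of the smallest $c_l$ is uniform and independent of its value. The comparisons $S_1,\dots,S_{n-1}$ of consecutive items are therefore independent Bernoulli variables, independent of the block minima. Their means $\bar p_k$ are the block averages of $p$. The comparisons and minima together determine the ranking, so
$$
P^I(\tau|p)=R^I(\tau)\prod_{k<n}\bar p_k^{\,S_k(\tau)}(1-\bar p_k)^{1-S_k(\tau)},
$$
where $R^I$ does not depend on $p$.

If $\sum_l(1-p_l)<\infty$, then almost surely only finitely many $\epsilon_l$ vanish. For fixed $i$, the minimizing position tends to infinity with $j$. Each item thus has finitely many predecessors. Independent Beta$(\alpha_l,\beta_l)$ priors with $\sum_l\beta_l/(\alpha_l+\beta_l)<\infty$ give a model on bijections, with independent Beta$(\alpha_l+N_{l,l+1},\,\beta_l+N_{l+1,l})$ posteriors. As in [3], however, the pattern 2413 has probability zero.

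## 5 Limits of the Construction

One might ask for more parameters than (3) provides, or for a model without sites. We take these requests in turn. Pairwise families can have dimension up to $\binom n2$, but closure under deletion allows only $n$.

**Theorem 3 (Maximal Dimension).** *Consider a pairwise family on a set $I$ of $n$ items, with any positive carrier.*

*(i) Suppose there are distinct items $z,i,j,l$ such that $\eta\mapsto(\eta_{iz},\eta_{jz},\eta_{lz})$ maps $L$ onto $\mathbb R^3$. Then no pairwise family contains all the marginals on $I\setminus\{z\}$.*

*(ii) If, for every $z\in I$, the marginals on $I\setminus\{z\}$ lie in some pairwise family, then $\dim L\le n$.*

By Theorem 1, a single projective family attains this bound on all sets of $n\ge3$ items simultaneously. Part (i) applies to the Fligner–Verducci statistic for $n\ge4$, since its coefficients $\eta_{jn}=-\log\omega_j$ vary freely.

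*Proof Sketch.* For large parameters, the sum over positions of the deleted item behaves like a maximum. With three coefficients equal to $1,1,-1$, this maximum detects whether one item follows both of two others. No sum of pairwise terms does so. Part (ii) follows by counting degrees in a graph. □

Now suppose that items differ only through their parameters.

**Definition 2 (Symmetric Models).** Let $\Xi$ be any set. A *symmetric model* assigns a strictly positive distribution $P^I(\cdot|\xi)$ on $\mathbb S^I$ to each finite $I$ and each $\xi\in\Xi^I$, subject to two conditions:

- The marginal of $P^J(\cdot|\xi)$ on $I\subset J$ is $P^I(\cdot|\xi|_I)$.
- Relabeling the items together with their parameters leaves probabilities unchanged.

The *order* of the model is the smallest size $b$ of a set on which some distribution of the model is not uniform.

The Plackett–Luce and Thurstone models are symmetric of order 2. Every symmetric model that is not identically uniform has finite order.

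**Theorem 4 (Exponential Lower Bound).** *For every $b\ge2$ there are $c>1$ and $n_0$ such that the following holds for every symmetric model of order $b$ and every set $J$ of $n\ge n_0$ items. Let $W$ be the space of functions on $\mathbb S^J$ spanned by the constants and by*
$$
\tau\mapsto\log P^I(\tau|_I\,|\,\xi),\qquad I\subset J,\ \xi\in\Xi^I.
$$
*Then $D:=\dim W-1\ge c^n$. Consequently:*

*(i) Suppose the marginals lie in exponential families with statistics $S^I$, and $S^I(\tau|_I)$ is an affine function of $S^J(\tau)$ for all $I\subset J$. Then $S^J$ has at least $D$ coordinates.*

*(ii) Any statistic of $N$ rankings of $J$ that determines the likelihood ratios of the restricted sample for every $I\subset J$ takes at least $\binom{N+D}{D}$ values.*

Part (i) covers the coordinate projections of [11]. Part (ii) shows that nonlinear encodings do not help. For comparison, the index $T^J$ of Sec. 4 performs the task in (ii) for the model (3) with at most $(N+1)^{\binom n2}$ values.

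*Proof Sketch.* Give all but $b-1$ items the same parameter. Probabilities then depend only on the order of the exceptional items and the numbers of other items in the gaps between them. If $W$ is small, log-probabilities agree with polynomials of low degree as items move from one gap to another. Projectivity then gives more zeros of a sum of $b+1$ exponentials than Rolle's theorem permits, unless the model is uniform. □

## 6 Discussion and Conclusion

Exponential families on rankings can be projective under arbitrary deletion, have full support, and give a conjugate nonparametric limit. To achieve this we changed both the statistic and the carrier of the example in [11]. Among pairwise families, the resulting dimension is optimal. The likelihood of a ranking of any prescribed subset of items is explicit up to a factor free of $\theta$, so incomplete rankings need no imputation.

Two restrictions remain. First, the sites are assumed known. They enter the carrier, and Theorem 2 does not cover inference on them. Second, we obtain full support in one model and concentration on bijections in another. We do not know whether a projective system of pairwise families of unbounded dimension can have both. We also do not know whether the linear bound of Theorem 3 extends to statistics that compare a bounded number of items at a time.

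## A Proof of Theorem 1

**The semigroup.** We first verify Feller's identity [2]: for $u,v,u',v'>0$ with sum less than one,
$$
K_{u,v}*K_{u',v'}=K_{u+u',v+v'}\qquad\text{on }\mathbb R\setminus\{0\}. \tag{8}
$$
Let $k^+_u(y):=\mathbb I\{y>0\}\,y^{u-1}/\Gamma(u)$ and $k_u^-(y):=k_u^+(-y)$. The beta integral gives $k_u^\pm*k_{u'}^\pm=k^\pm_{u+u'}$. For $y>0$ and $u+v<1$,
$$
(k_u^+*k_v^-)(y)=\int_0^\infty\frac{(y+s)^{u-1}s^{v-1}}{\Gamma(u)\Gamma(v)}\,ds=\frac{\Gamma(1-u-v)}{\Gamma(u)\Gamma(1-u)}\,y^{u+v-1}=K_{u,v}(y),
$$
by the reflection formula. The case $y<0$ is symmetric. Thus $K_{u,v}=k_u^+*k_v^-$. Convolution of nonnegative functions is commutative and associative by Tonelli's theorem, which proves (8).

**Removing location and scale.** For $x\in\mathbb R^I$ with distinct entries, let
$$
g^I(x):=\prod_{k=1}^nK_{u_k,v_k}(x_{i_{k+1}}-x_{i_k}).
$$
This function is translation invariant, and positively homogeneous of degree $\sum_k(a_k-1)=1-n$.

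Give the quotient $\mathbb R^I/\mathbb R\mathbf 1$ the Lebesgue measure obtained by setting one coordinate to zero. The choice of coordinate is irrelevant, because the changes of variables have determinant $\pm1$. Let $\mu$ have density $g^I$ on the quotient. The quotient has dimension $n-1$, so $\mu$ is invariant under multiplication by positive scalars.

Let $R$ be the cone of vectors whose entries increase along $\tau$. Choose distinct $i,j\in I$, put $\ell(x):=\log|x_i-x_j|$, and define
$$
M^I(\tau):=\mu(R\cap\{0<\ell<1\})\in(0,\infty].
$$
This number does not depend on the chosen pair. If $\ell'$ comes from another pair, Tonelli's theorem and scaling by $e^{-s}$ give
$$
\begin{aligned}
\mu(R\cap\{0<\ell<1\})&=\int_{\mathbb R}\mu(R\cap\{0<\ell<1,\ s<\ell'<s+1\})\,ds\\
&=\int_{\mathbb R}\mu(R\cap\{-s<\ell<1-s,\ 0<\ell'<1\})\,ds\\
&=\mu(R\cap\{0<\ell'<1\}).
\end{aligned}
$$

Set $x_i=0$, and rescale the other entries by $r=|x_j|$. The integral over $r$ is $\int_1^e r^{n-2}r^{1-n}dr=1$. Hence
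$$
M^I(\tau)=\int_{R\cap\{x_i=0,\ |x_j|=1\}}g^I(x)\,dx, \tag{9}
$$
an integral over $n-2$ coordinates. Choosing $i$ and $j$ as the first and last items of $\tau$ yields
$$
M^I(\tau)=\frac{Q^I(\tau)}{\pi}\prod_k(\sin\pi u_k)^{S_k(\tau)}(\sin\pi v_k)^{1-S_k(\tau)}. \tag{10}
$$

**Deletion.** Let $n\ge3$, $z\in I$ and $\rho\in\mathbb S^{I\setminus\{z\}}$. Use (9) with $i,j\ne z$. Summing over the extensions of $\rho$ lets $x_z$ range over $\mathbb R$, apart from finitely many points.

The variable $x_z$ occurs in exactly two factors of $g^I$. Their arcs have total length less than one, since there is a third arc. By (8), integration replaces these factors by the kernel of the merged arc. Thus $\int g^I\,dx_z=g^{I\setminus\{z\}}$, and
$$
\sum_{\tau:\ \tau|_{I\setminus\{z\}}=\rho}M^I(\tau)=M^{I\setminus\{z\}}(\rho). \tag{11}
$$

**Normalization.** By (11), the total mass of $M^I$ equals that of a two-item subset. For two items, $a_1+a_2=1$ and $Q^I=1/\sin\pi a_1$. The total mass is therefore
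$$
\frac{\sin\pi u_1\sin\pi v_2+\sin\pi v_1\sin\pi u_2}{\pi\sin\pi a_1}.
$$
We have $\sin\pi v_2=\sin\pi(u_1+v_1+u_2)$. By the identity
$$
\sin\alpha\,\sin(\alpha+\beta+\gamma)+\sin\beta\,\sin\gamma=\sin(\alpha+\beta)\sin(\alpha+\gamma),
$$
the numerator is $\sin\pi a_1\,\sin\pi U$. Every $M^I$ thus has total mass $\sin(\pi U)/\pi$.

By (10), $Q^I$ is finite and $P^I=\pi M^I/\sin\pi U$ is a probability distribution. This proves (i), and (11) gives (ii).

The product of the densities (6), multiplied by the probability of the initial sign, telescopes to $\pi g^I/\sin\pi U$. Together with (9), this justifies the sampler.

**Dimension.** We have $P^I\propto Q^I\exp(\sum_k\lambda_kS_k)$, where
$$
\lambda_k=\log\frac{\sin\pi u_k}{\sin\pi(a_k-u_k)},\qquad \frac{d\lambda_k}{du_k}=\frac{\pi\sin\pi a_k}{\sin\pi u_k\,\sin\pi v_k}>0.
$$
Thus $u_k\mapsto\lambda_k$ is a bijection of $(0,a_k)$ onto $\mathbb R$. Functions $\theta$ that are constant on each arc realize every $\lambda\in\mathbb R^n$. For $n\ge3$, the $n$ neighboring pairs are distinct. The family is therefore the pairwise family whose space $L$ consists of all antisymmetric matrices supported on these pairs. This proves (iii). □

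## B Proof of Theorem 3

**Proof of (i).** Let $H$ be the space of functions on $\mathbb S^{I\setminus\{z\}}$ spanned by the constants and the pairwise comparisons. Suppose the marginals lie in a pairwise family. Then the logarithm of the ratio of any two of them belongs to $H$.

Choose $\eta\in L$ such that $w_a:=\eta_{az}$ satisfies $w_i=w_j=1$ and $w_l=-1$. For a ranking $\rho=(\rho_1,\dots,\rho_{n-1})$, let $\rho^{(m)}$ be obtained by inserting $z$ after the first $m$ items. Comparing the marginals of $P_{s\eta}$ and $P_0$ shows that $H$ contains the function
$$
\rho\mapsto\log\sum_{m=0}^{n-1}Q(\rho^{(m)})\,e^{s(w_{\rho_1}+\dots+w_{\rho_m})}-\log\sum_{m=0}^{n-1}Q(\rho^{(m)}).
$$
Divide by $s$ and let $s\to\infty$. Since $Q>0$ and $H$ is closed, $H$ contains
$$
f(\rho):=\max_{0\le m\le n-1}\,(w_{\rho_1}+\dots+w_{\rho_m}).
$$

Consider rankings that list first all items other than $i,j,l$ with positive weight, then $i,j,l$ in some order, and then the remaining items. Let $w$ be the total weight of the first group. Indicating only the middle group, we have
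$$
f(ijl)=w+2,\qquad f(ilj)=f(jli)=f(lji)=w+1.
$$
Exchanging the adjacent items $j$ and $l$ changes $f$ by 1 in one context and by 0 in another. For a function in $H$, this change does not depend on the context. This is a contradiction.

**Proof of (ii).** The coordinate functionals $\eta\mapsto\eta_{ij}$, for $i<j$, span the dual of $L$. Choose a basis among them, and regard it as a graph on $I$ with $\dim L$ edges. The coordinates on these edges vary freely, so by (i) every vertex has degree at most two. The graph therefore has at most $n$ edges. □

## C Proof of Theorem 4

We use an elementary zero bound of the kind developed by Khovanskii [7].

**Lemma 1.** *Let $G=\sum_{j=1}^t c_je^{g_j}$, where $c_j,g_j$ are real polynomials of degree at most $d$, and $d\ge1$. Then $G$ vanishes identically or has at most $(3^t-2)d$ real zeros.*

*Proof.* The case $t=1$ is clear. For the induction step, assume $c_t\not\equiv0$ and $G\not\equiv0$. Then
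$$
\Big(\frac{G}{c_te^{g_t}}\Big)'=\frac{\tilde G}{c_t^2},\qquad
\tilde G=\sum_{j<t}\big(c_j'c_t-c_jc_t'+c_jc_t(g_j-g_t)'\big)e^{g_j-g_t}.
$$
If $\tilde G\equiv0$, analyticity makes $G$ a constant multiple of $c_te^{g_t}$, which has at most $d$ zeros. Otherwise, $\tilde G$ has at most $(3^{t-1}-2)3d$ zeros by induction.

The at most $d$ roots of $c_t$ divide the line into at most $d+1$ intervals. Rolle's theorem on each interval bounds the number of zeros of $G$ by $(3^{t-1}-2)3d+2d+1\le(3^t-2)d$. □

**Reduction to gap counts.** Choose parameters on $b$ items that give a nonuniform distribution. Assign $b-1$ of these values to a set $B\subset J$, and give every other item the remaining value.

Consider a ranking of a set containing $B$. It induces a ranking $\sigma$ of $B$, and a vector $r\in\mathbb N_0^b$ counting the other items in the $b$ gaps of $\sigma$, including the two ends. By symmetry, its probability is a function $F_\sigma(r)>0$. Gap $j$ offers $r_j+1$ positions for a further item, so projectivity gives
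$$
F_\sigma(r)=\sum_{j=1}^b(r_j+1)\,F_\sigma(r+e_j), \tag{12}
$$
where $e_j$ is the $j$th unit vector.

Put $M:=\lfloor(n-b)/2\rfloor$ and $|r|:=\sum_jr_j$. Suppose each $F_\sigma$ were constant on $\{|r|=M+1\}$. The ranking of $B$ is uniform by minimality of $b$. The ranking of $B$ together with $M+1$ further items would then be uniform too. Deleting $M$ of these items contradicts our choice of parameters.

The set $\{|r|=M+1\}$ is connected by moves of one item between gaps. Hence there are $\sigma$, a vector $r^*$ with $|r^*|=M$, and gaps $p\ne q$ such that
$$
F_\sigma(r^*+e_p)\ne F_\sigma(r^*+e_q). \tag{13}
$$
Since the values $F_\sigma(r^*+e_j)$ are not all equal, we may take $q$ to be a largest coordinate of $r^*$. Then $m:=r^*_p+r^*_q\ge M/b$.

For $s=0,\dots,m$, let $r(s)$ agree with $r^*$, except that $r_p(s)=s$ and $r_q(s)=m-s$. With $e_0:=0$, define
$$
\phi_j(s):=\log F_\sigma(r(s)+e_j),\qquad j=0,\dots,b.
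$$
Let $d:=\lfloor m/(2\cdot3^{b+1})\rfloor$, and take $n$ large enough that $d\ge1$. We claim that
$$
\dim W\ge\binom md. \tag{14}
$$
Assume the contrary.

**Small dimension forces low degree.** Fix $j$. In $J\setminus B$, choose $m$ disjoint pairs $(i_{a,0},i_{a,1})$. Also choose a disjoint set $A$ of items, distributed over the gaps according to the vector
$$
r(s)+e_j-se_p-(m-s)e_q,
$$
which does not depend on $s$. Together with $B$, this uses at most $(b-1)+2m+(M-m+1)\le n$ items.

For $\epsilon\in\{0,1\}^m$, choose a ranking $\tau_\epsilon$ of $J$ that induces $\sigma$, places $A$ as prescribed, and puts each $i_{a,\epsilon_a}$ in gap $q$ and its partner in gap $p$. For $\alpha\in\{0,1\}^m$, let
$$
I_\alpha:=B\cup A\cup\{i_{a,\alpha_a}:a\le m\}.
$$
The restriction $\tau_\epsilon|_{I_\alpha}$ has log-probability $\phi_j(|\alpha\oplus\epsilon|)$, where $|\alpha\oplus\epsilon|$ is the Hamming distance. The matrix of these values therefore has rank at most $\dim W$.

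The characters of $\{0,1\}^m$ diagonalize this matrix. Its rank is the number of nonzero Fourier coefficients of $x\mapsto\phi_j(|x|)$, a standard fact (cf. [1]). By symmetry, the $\binom m\ell$ coefficients of level $\ell$ are equal. They must therefore vanish for $d\le\ell\le m-d$.

The sum of the characters of level $\ell$ is a polynomial of degree $\ell$ in $s=|x|$. The sum for level $m-\ell$ is $(-1)^s$ times that polynomial. Consequently, on the integers $s\in[0,m]$ with the parity of $r_p^*$, each $\phi_j$ agrees with a polynomial of degree less than $d$.

**Low degree contradicts projectivity.** Let $g_j$ be a polynomial of degree less than $d$ that agrees with $\phi_j-\phi_0$ on those integers. By (12), the function
$$
G(s):=1-\sum_{j=1}^b(r_j(s)+1)\,e^{g_j(s)}
$$
has at least $m/2\ge3^{b+1}d$ zeros. By Lemma 1, it vanishes identically.

Group the terms whose exponents differ by constants. Exponentials from different groups are linearly independent over the polynomials, as comparison of their growth at $+\infty$ shows. A group with nonconstant exponent has as coefficient a positive combination of the polynomials $r_j(s)+1$. This coefficient is positive at $s=0$, so no such group can occur.

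All $g_j$ are therefore constant. The coefficient of $s$ in $G$ now gives $g_p=g_q$. At $s=r_p^*$, this contradicts (13), and (14) is proved.

Since $\binom md\ge2^d$ and $m\ge\lfloor(n-b)/2\rfloor/b$, we obtain $D\ge c^n$ for $n\ge n_0$, with $c>1$ and $n_0$ depending only on $b$.

**Proof of (i) and (ii).** By symmetry, a constant parameter vector gives the uniform distribution. Each log-likelihood generating $W$ is thus a log-likelihood ratio, up to an additive constant. Under the hypothesis of (i), it is an affine function of $S^J$. Hence $S^J$ has at least $D$ coordinates.

For (ii), choose $D+1$ rankings whose evaluation functionals on $W$ are linearly independent. The $\binom{N+D}{D}$ multisets of size $N$ formed from these rankings give distinct sums of evaluation functionals. These sums agree on constants, so any two of them differ on some log-likelihood ratio. The statistic must distinguish all these multisets. □
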